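# Lyapunov instability of slightly unbalanced bodies standing on arbitrarily gentle slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A body standing on a rough slope is normally regarded as safe if it is far from sliding and far from tipping. This paper shows that in three dimensions these margins do not imply Lyapunov stability, even as the slope tends to zero. We consider a rigid body that is close to a solid of revolution and has a flat, sharp-edged base, under Coulomb friction without rolling resistance. Suppose that the body is tall enough and that the friction coefficient exceeds an explicit bound (0.64 suffices for a solid cylinder as tall as it is wide). Then any fixed pattern of imperfection with an unbalance across the slope destabilizes it, provided that the slope is small and the imperfection is small compared with the slope. With a small mirror-symmetric unbalance, one and the same body is unstable on every sufficiently gentle slope, in all orientations but two. The exact equations then have a solution that leaves rest by rolling on the rim, without slip or impact. For every solid of revolution and every positive friction coefficient, suitable small imperfections produce such a motion on gentle slopes, and it can turn the body through nearly 180°. For tall bodies and a larger friction bound, the instability persists with $n$ point feet and inelastic impacts, down to slopes of order $1/n$.

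## 1 Introduction

The body on an inclined plane is the basic example of a frictional equilibrium. Statics requires that the tangent of the slope be smaller than the friction coefficient, and that the vertical through the center of mass meet the base. Tests of this kind are widely used for robot postures and grasps. Lyapunov stability asks for more: the response to every small perturbation of positions and velocities must remain small.

Two mechanisms are known to separate these notions. The first is *ambiguity*, in which the contact laws allow a nonzero acceleration at the equilibrium itself. It is excluded by the strong stability condition of Pang and Trinkle [13], and Or and Rimon [11] showed that it causes instability. The second is *reverse chatter*, a geometrically growing sequence of impacts [10, 18]. In the other direction, sufficient conditions for stability have been obtained from energy [8] and from sum-of-squares Lyapunov functions [14].

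Várkonyi and Or [19] analyzed a planar body with two contacts and inelastic impacts. They used the scaling invariance of the *zero-order dynamics* (ZOD) to replace the Poincaré map by a reduced map $R$ and a growth map $G$. A fixed point of $R$ with $G>1$ represents reverse chatter. Their predictions were confirmed experimentally in [12], on a slope of 25° and with one foot whose friction coefficient was below $\tan 25^\circ$. The later work [17] describes systems with more than two contacts, extended contact areas and three-dimensional models as unexplored. It also notes that the passage from the ZOD to the exact equations has not been proved. These works leave open whether dynamic instability can occur when friction is uniform and the static margins are large.

A separate literature concerns discs and cans that roll on their rims while nearly flat on a horizontal plane [3, 4, 16]. The abrupt stop of Euler's disk has been attributed to dissipation, for example by air viscosity [9] or by impacts due to imperfections [1]. It is also well known from the rattleback [2] that a conservative rolling system can amplify a motion and damp its time reverse. Passive walking linkages can have gaits on arbitrarily small slopes [6], but these are periodic motions of fixed amplitude.

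The goal of this paper is to establish a third mechanism of instability, which needs neither ambiguity nor impacts. A slightly unbalanced can that wobbles on its rim drifts a little in every revolution. The drift and the energy of the wobble are both proportional to the tilt. On a slope, gravity can therefore multiply the wobble by a fixed factor per revolution, however small the wobble is. We compute this factor, using the reduction of [19], and prove that the growing motion exists for the exact equations. The results concern nearly axisymmetric bodies on gentle slopes, and the precise assumptions are given in Theorems 1–3.

The paper is organized as follows. Section 2 states the problem and shows that the equilibria considered are unambiguous. Section 3 formulates the rolling dynamics, and Section 4 analyzes its Poincaré map. Section 5 contains the three instability theorems. The closing section discusses their limitations, and the Appendix contains the proofs of the lemmas.

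## 2 Problem statement

A rigid body stands with its flat base on a plane of slope $\alpha$. Contact is unilateral and obeys Coulomb's law with the same coefficient $\mu>0$ everywhere. We use a body frame at the center of mass, which lies at height $h>0$ above the base. The unit normal of the base pointing into the body is $\mathbf k$. Vectors orthogonal to $\mathbf k$ are regarded as elements of $\mathbb R^2$. We write $J=\mathbf k\times$ for the quarter turn and $e=e(\varphi)=(\cos\varphi,\sin\varphi)$.

The base is convex, with a $C^2$ support function $H(\varphi)$ measured from the projection of the center of mass. The point of the rim with outer normal $e$ is

$$\mathbf r=p-h\mathbf k,\qquad p=He+H'Je,\qquad p'=(H+H'')Je. \tag{1}$$

The rim is a sharp edge: up to some fixed tilt, the lowest point of the tilted body lies on it.

Units are chosen so that the mass, the mean value of $H$ and the normal component of gravity equal 1. The weight of the resting body is then $\gamma-\mathbf k$, where $\gamma\in\mathbb R^2$ points downhill and $|\gamma|=\tan\alpha$. We write the angular velocity as $\boldsymbol\omega=Ju+\sigma\mathbf k$ and the inertia tensor as

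$$\boldsymbol\omega\cdot I\boldsymbol\omega=A|u|^2+C\sigma^2+u\cdot Su+2\sigma\,u\cdot Jb, \tag{2}$$

where $S$ is symmetric and traceless, and $b\in\mathbb R^2$ consists of two products of inertia. The **imperfection** of the body is $\delta=(H-1,S,b)$, with norm $|\delta|=\|H-1\|_{C^2}+|S|+|b|$. It vanishes for a solid of revolution. Throughout, $A,C,h,\mu$ are fixed, while $\gamma$ and $\delta$ are small. We put

$$m=A+h^2,\quad w_0=\sqrt{1+\frac{Cm}{A}},\quad d=\frac1\pi\int_0^{2\pi}He\,\mathrm d\varphi,\quad \eta=|\gamma\cdot Jd|+|\gamma\cdot Jb|. \tag{3}$$

For a circular base, $d$ is the position of its center. Thus $d$ and $b$ are the static and dynamic unbalances, and $\eta$ measures their components across the slope.

We call the body *mirror-symmetric* if $H$ and $I$ are invariant under reflection in a plane containing $\mathbf k$. In this case $d$ and $b$ lie in that plane, and $\eta=|\gamma_\perp|(|d|+|b|)$, where $\gamma_\perp$ is the component of $\gamma$ normal to the plane.

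**Definition 1.** A **spontaneous motion** is a solution of the exact equations of motion and contact laws on an interval $0<t\le t_0$, with positive tilt, whose position and velocity tend to those of the equilibrium as $t\to0$. It is a **spontaneous rolling motion** if it has no slip and no impacts, and its contact force lies strictly inside the friction cone.

A spontaneous motion passes through arbitrarily small perturbations of the equilibrium, and all of them lead to the same tilted state at time $t_0$. The equilibrium is therefore not Lyapunov stable, and in particular not finite-time Lyapunov stable in the sense of [19]. Even the set of all flat resting states is unstable. On a horizontal plane this is impossible, since that set is a local minimum of the energy.

The following lemma shows that ambiguity is not responsible for the results below.

**Lemma 1.** *For small $\gamma$ and $\delta$, the flat resting state is an equilibrium, and zero is the only acceleration in this state that is compatible with the contact laws. The same holds if the body touches the plane only at the points $\mathbf r(2\pi j/n)$, uniformly in $n\ge3$.*

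## 3 Rolling dynamics and its zero-order approximation

### 3.1 Exact equations

Let the orientation of the body be $\mathrm{Rot}_z(\varphi+\psi)\,\mathrm{Rot}_y(\theta)\,\mathrm{Rot}_z(-\varphi)$, where the $z$ axis is normal to the slope. Then $\theta$ is the tilt, $\psi$ is the yaw, and for $\theta>0$ the contact point is $\mathbf r(\varphi)$. Let $\Gamma$ be $\gamma$ rotated by $-\psi$. The weight $\mathbf W$ in the body frame is $\Gamma-\mathbf k$ rotated by $-\theta$ about $Je$. With $u=u_1e+u_2Je$, the kinematic relations are

$$\dot\theta=u_1,\qquad \dot\varphi=u_2\cot\theta-\sigma,\qquad \dot\psi=\sigma+u_2\tan(\theta/2). \tag{4}$$

Without slip, the center of mass has velocity $\mathbf r\times\boldsymbol\omega$. Put $I_{\mathbf r}\boldsymbol\omega=I\boldsymbol\omega+\mathbf r\times(\boldsymbol\omega\times\mathbf r)$. The Newton–Euler equations give the motion and the contact force $\mathbf F$:

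$$\begin{aligned}I_{\mathbf r}\dot{\boldsymbol\omega}&=\mathbf r\times(\dot{\mathbf r}\times\boldsymbol\omega)-\mathbf r\times\mathbf W-\boldsymbol\omega\times I_{\mathbf r}\boldsymbol\omega,\\ \mathbf F&=\dot{\mathbf r}\times\boldsymbol\omega+\mathbf r\times\dot{\boldsymbol\omega}+\boldsymbol\omega\times(\mathbf r\times\boldsymbol\omega)-\mathbf W.\end{aligned} \tag{5}$$

To remove the singularity at $\theta=0$, set $\boldsymbol\omega=\sqrt\theta\,\mathbf x$ and $(u_1,u_2,\sigma)=\sqrt\theta\,(x_1,x_2,x_3)$. In the region $x_2>0$ we use $\varphi$ as the independent variable. Then $\mathrm dt/\mathrm d\varphi=\sqrt\theta\,\tau$, where $\tau=\theta^{-1}\sin\theta/(x_2\cos\theta-x_3\sin\theta)$, and

$$\begin{gathered}\theta'=\theta\tau x_1,\qquad \psi'=\theta\tau\big(x_3+x_2\tan(\theta/2)\big),\\ I_{\mathbf r}\big(\mathbf x'+\tfrac12\tau x_1\mathbf x\big)=\mathbf r\times(\mathbf r'\times\mathbf x)-\tau\,\mathbf r\times\mathbf W-\theta\tau\,\mathbf x\times I_{\mathbf r}\mathbf x.\end{gathered} \tag{6}$$

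These equations are continuous and $2\pi$-periodic in $\varphi$. They are smooth in $(\theta,\psi,\mathbf x,\gamma,\delta)$ across $\theta=0$, and so is $\mathbf F$.

### 3.2 Zero-order dynamics

The ZOD is obtained by putting $\theta=\psi=0$ in $\tau$ and in the last equation of (6). In the original variables, the center of mass has tangential velocity $v=hu-\sigma Jp$ and normal velocity $v_3=p\cdot u$. The force is $\mathbf F=T+N\mathbf k$, and

$$\begin{gathered}\dot\theta=u_1,\qquad\theta\dot\varphi=u_2,\qquad T=\dot v-\gamma,\qquad N=1+\dot v_3,\\ A\dot u+S\dot u+\dot\sigma Jb=-Np-hT,\qquad C\dot\sigma+\dot u\cdot Jb=T\cdot Jp.\end{gathered} \tag{7}$$

Eliminating $T$ from the equation for $u$ gives

$$\dot\Pi=h\gamma-Np,\qquad \Pi=mu-h\sigma Jp+Su+\sigma Jb. \tag{8}$$

Two further balance laws will determine the growth. Define

$$w=\sqrt{|p|^2+Cm/A},\qquad y=w\sigma,\qquad Q=V-\tfrac12y^2,$$

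where $V=\frac12(|v|^2+v_3^2+\boldsymbol\omega\cdot I\boldsymbol\omega)+\theta(H-h\gamma\cdot e)$ is the energy of the wobble. Then

$$w\dot y=-\gamma\cdot Jp-\Xi,\qquad \dot Q=\sigma\Xi,\qquad \Xi=\frac{m\,\dot u\cdot Jb+h\dot\sigma\,b\cdot p+h\,Jp\cdot S\dot u}{A}. \tag{9}$$

To see this, note that $T\cdot Jp=h\dot u\cdot Jp-\dot\sigma|p|^2-\sigma p\cdot\dot p-\gamma\cdot Jp$. Eliminating $\dot u\cdot Jp$ and $T\cdot Jp$ by the last line of (7) gives the first identity. The second follows from the first and the energy balance $\dot V=-\sigma\gamma\cdot Jp$.

### 3.3 Steady precession

For $\gamma=\delta=0$, equations (8) and (9) show that $\sigma$ and $L=\theta u_2$ are constant, and that

$$(m+1)\ddot\theta=\frac{mL^2}{\theta^3}-\frac{h\sigma L}{\theta^2}-1. \tag{10}$$

Up to scaling, the steady precessions form a family with parameter $\lambda>0$:

$$\dot\varphi=1,\qquad\theta=u_2=\lambda/m,\qquad u_1=0,\qquad h\sigma=\lambda-1,\qquad \Pi=Je. \tag{11}$$

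Their contact force is $\mathbf F=\kappa e+\mathbf k$, and small oscillations of (10) about them have frequency $\nu$, where

$$\kappa(\lambda)=\frac{A\lambda-m}{mh},\qquad \nu(\lambda)^2=\frac{m+2m/\lambda}{m+1}. \tag{12}$$

Note that $\nu=1$ precisely when $\lambda=2m$.

## 4 Analysis and reduction of the Poincaré map

### 4.1 Definition of the maps

Integrating (6) from $\varphi=0$ to $\varphi=2\pi$ gives the exact Poincaré map

$$\mathbf P(\theta,\psi,\mathbf x)=(\theta G^2,\ \psi+\theta\Psi,\ R), \tag{13}$$

where $G>0$, $\Psi$ and $R$ are smooth functions of $(\theta,\mathbf x,\Gamma,\delta)$. At $\theta=\psi=0$, the functions $R$ and $G$ are the counterparts of the reduced map and the growth map of [19]. The next lemma transfers instability from the ZOD to the exact equations.

**Lemma 2.** *Suppose that at $\theta=\psi=0$ the map $R$ has a fixed point with $G>1$, and that $\mathbf F$ lies strictly inside the friction cone along the corresponding solution. Then there is a spontaneous rolling motion. Along it, $\theta$ is comparable with $t^2$ and $\dot\varphi$ with $1/t$.*

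### 4.2 Reduction to two scalar functions

We replace $\mathbf x$ by the coordinates $\lambda=mx_2^2$ and $z=\big(x_1,\ x_3-(\lambda-1)/(hx_2)\big)$, and write $R=(R_\lambda,R_z)$. For $\theta=\gamma=\delta=0$, the line $z=0$ consists of the fixed points (11). By (10), the eigenvalues of $\partial_zR_z$ there are $\exp(\pm2\pi i\nu)$.

Let $\mathcal I$ be a compact interval of positive $\lambda$ on which $\nu$ is not an integer. For $\theta=0$ and small $\gamma,\delta$, the equation $R_z(\lambda,z)=z$ has a unique small solution $z=Z(\lambda)$ on $\mathcal I$. Define

$$f(\lambda)=R_\lambda(\lambda,Z)-\lambda,\qquad g(\lambda)=\ln G(\lambda,Z).$$

Lemma 2 calls for a zero of $f$ at which $g>0$. To describe these functions, put

$$\begin{gathered}B=\gamma\cdot Jb,\qquad D=\gamma\cdot J\big((2A+C)d+2hb\big),\qquad q(\lambda)=1+2\lambda-w_0^2(\lambda-1)^2,\\ \Phi(\lambda)=hD\,q(\lambda)-w_0^2B(\lambda-1)(2m-\lambda).\end{gathered} \tag{14}$$

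**Lemma 3.** *On $\mathcal I$ we have $f=f_0+O(\mathcal E)$ and $g=g_0+O(\mathcal E)$, together with their $\lambda$-derivatives, where*

$$f_0=\frac{\pi m\,\Phi(\lambda)}{Aw_0^4(\lambda+2)(2m-\lambda)},\qquad g_0=\frac{f_0}{2\lambda}+\frac{\pi m\big[w_0^2B(2m-\lambda)-\frac12hD\,q'(\lambda)\big]}{Aw_0^4(\lambda+2)(2m-\lambda)}, \tag{15}$$

$$\mathcal E=\begin{cases}|\delta|\,(|\gamma|^2+|\delta|)&\text{in general},\\ |\gamma_\perp|\,|\delta|\,(|\gamma|+|\delta|)&\text{for a mirror-symmetric body}.\end{cases} \tag{16}$$

*For every $\lambda\in\mathcal I$, the linear map $(B,D)\mapsto(f_0,g_0)$ is invertible.*

At leading order, the growth thus comes from the product of the slope and the unbalance. The other details of the imperfection do not enter.

## 5 Instability conditions

### 5.1 Instability on gentle slopes

We call the body **tall** if

$$2m>1\qquad\text{and}\qquad w_0^2(2m-1)^2>4m+1. \tag{17}$$

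This always holds when $m\ge2$. The main result is the following.

**Theorem 1.** *Let the body be tall, and let*

$$\mu>\mu_1=\max\left\{\frac hm,\ \frac{2A-1}{h}\right\}.$$

*There is a constant $K=K(A,C,h,\mu)$ such that a spontaneous rolling motion exists whenever $|\gamma|+|\delta|<1/K$ and one of the following conditions holds:*

*(a) $\eta>K|\delta|(|\gamma|^2+|\delta|)$;*

*(b) the body is mirror-symmetric, $\gamma_\perp\ne0$, and $|d|+|b|>K|\delta|(|\gamma|+|\delta|)$.*

*The equilibrium is then Lyapunov unstable, whatever impact law is used.*

To interpret (a), fix the direction of $\delta$, with $(d,b)\neq0$, and fix the direction of $\gamma$, excluding at most two directions. Then $\eta$ is a fixed positive multiple of $|\gamma||\delta|$. Condition (a) holds as soon as the positive numbers $|\gamma|$ and $|\delta|/|\gamma|$ are small. Condition (b) places no lower bound on the slope. A single body is then unstable for all sufficiently small $\alpha>0$, provided that its mirror plane does not contain the downhill direction.

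**Proof.** For $\lambda\in[1,2m)$, equation (12) gives $1<\nu^2<3$ and $-h/m\le\kappa<(2A-1)/h$. Hence $\nu\notin\mathbb Z$ and $|\kappa|<\mu$.

For every $(B,D)\ne0$, the polynomial $\Phi$ has a simple root in $[1,2m)$. If $D=0$, this root is $\lambda=1$. If $D\ne0$, then $\Phi(1)\Phi(2m)<0$, because $q(1)=3$ and $q(2m)<0$ by (17). The root between these points is simple since $\deg\Phi\le2$. By the last assertion of Lemma 3, $g_0\ne0$ at the root.

Choose a short interval $\mathcal I$ around the root on which $\nu\notin\mathbb Z$, $|\kappa|<\mu$ and $g_0\neq0$, and at whose ends $f_0$ has opposite signs. The same interval serves all nearby directions of $(B,D)$, so finitely many intervals serve all directions. Moreover, $|B|+|D|$ is comparable with $\eta$. There is therefore a uniform $c>0$ such that $|f_0|\ge c\eta$ at the ends of the appropriate interval and $|g_0|\ge c\eta$ throughout it.

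Reflecting the body and the slope together changes the signs of $B$ and $D$, and it preserves the existence of a spontaneous motion. We may thus assume $g_0>0$. Both (a) and (b) state that $\eta>K\mathcal E$. For large $K$, Lemma 3 shows that $f$ changes sign on $\mathcal I$ and that $g>0$ there. This gives a fixed point of $R$ with $G>1$. Its contact force is $\kappa e+\mathbf k+O(|\gamma|+|\delta|)$, which lies strictly inside the friction cone. Lemma 2 completes the proof. ∎

Theorem 1 has two further consequences. First, the spontaneous motion has bounded acceleration and can be continued by rest for $t\le0$. The equilibrium state therefore has more than one future, although the load is constant and no impact occurs. Second, rolling is reversible. In the reversed motion, the body comes to rest in finite time while its precession rate diverges. This is a singularity like that of Euler's disk, but without dissipation: the energy of the wobble is spent on moving uphill.

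**Example 1 – a solid cylinder.** Here $A=\frac14+\frac13h^2$ and $C=\frac12$, and $h$ is the ratio of height to diameter. For $h=1$ we get $m=19/12$ and $w_0^2=33/14$. Condition (17) holds, and $\mu_1=12/19<0.64$. For all $1\le h\le3/2$ the cylinder is tall and $\mu_1\le2/3$.

### 5.2 Arbitrary friction and the size of the motion

We now drop the assumptions on height and friction, and ask how far the motion carries the body. For a mirror-symmetric body with $\gamma_\perp\ne0$, the roots of $\Phi$ depend only on the direction of $\delta$. We regard $d$ and $b$ as scalars along the mirror plane.

**Definition 2.** A mirror-symmetric imperfection is **regular** if $\Phi$ has a simple root $\lambda_*>0$ with $\lambda_*\ne1$, $2\nu(\lambda_*)\notin\mathbb Z$ and $|\kappa(\lambda_*)|<\mu$.

**Theorem 2.** *Let $A,C,h,\mu>0$ be arbitrary.*

*(i) There is a regular imperfection with a circular base. If the body is tall and $\mu>\mu_1$, every mirror-symmetric imperfection is regular, except possibly when $(d,b)$ lies on one of at most two lines.*

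*(ii) Let $\delta$ be a sufficiently small positive multiple of a fixed regular imperfection. Then a spontaneous rolling motion exists for every sufficiently small $\gamma$ with $\gamma_\perp\ne0$.*

*(iii) In (ii), fix the initial angle $\vartheta_0\notin\pi\mathbb Z$ from the mirror plane to the downhill direction, and fix a positive tolerance. If $|\gamma|$ and $|\delta|$ are small enough, there is a spontaneous rolling motion along which this angle comes within the tolerance of $-\vartheta_0$ modulo $2\pi$.*

Thus the body can swing, like a pendulum, almost to the mirror image of its initial orientation. The angle of the swing does not tend to zero with the slope and the imperfection.

The idea of the proof is to compare $\mathbf P$ with a slow flow. Place the mirror plane at $\varphi=0$, and put

$$\varepsilon=|\gamma||\delta|,\qquad\theta=\varepsilon\Theta,\qquad\vartheta=\vartheta_0-\psi,\qquad s=(\Theta,\vartheta,\lambda).$$

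With $\Gamma$ in place of $\gamma$, formula (15) takes the form $f_0=\varepsilon f_1(\lambda)\sin\vartheta$ and $g_0=\varepsilon g_1(\lambda)\sin\vartheta$. On the precessions (11), $\Psi$ equals $\Psi_1(\lambda)=2\pi m(\lambda-1)/(h\lambda)$. The slow vector field is therefore

$$Y(s)=\big(2\Theta g_1\sin\vartheta,\ -\Theta\Psi_1,\ f_1\sin\vartheta\big). \tag{18}$$

Both $g_1$ and $\Psi_1$ are nonzero at $\lambda_*$. After a reflection, we may assume that $\rho_0=2g_1(\lambda_*)\sin\vartheta_0>0$. Then $Y$ has the orbit

$$\lambda=\lambda_*,\qquad\Theta=\frac{2g_1}{\Psi_1}(\cos\vartheta-\cos\vartheta_0)>0. \tag{19}$$

It leaves $(0,\vartheta_0,\lambda_*)$ at the exponential rate $\rho_0$, and along it $\vartheta$ tends monotonically to $-\vartheta_0$ modulo $2\pi$.

**Lemma 4.** *Let $\bar s(t)$, $t\le0$, be a solution of $\dot s=Y(s)$ on the orbit (19). As the positive numbers $|\gamma|$ and $|\delta|$ tend to zero, $\mathbf P$ has orbits $(s_j,z_j)_{j\le0}$ with $\sup_j(|s_j-\bar s(\varepsilon j)|+|z_j|)\to0$. Each of them converges exponentially, as $j\to-\infty$, to a fixed point with $\theta=\psi=0$.*

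**Proof of Theorem 2.** The polynomials $q$ and $(\lambda-1)(2m-\lambda)$ are linearly independent, so their Wronskian has finitely many zeros. Also, $\kappa$ vanishes at $m/A>1$, and $\nu$ is strictly monotone. We can therefore choose $\lambda_*$ near $m/A$ that satisfies the conditions of Definition 2 and at which the Wronskian is nonzero. Take $H=1+d\cos\varphi$ and $S=0$, with $(d,b)\ne0$ solving the linear equation $\Phi(\lambda_*)=0$. The root is then simple.

For a tall body, use the root in $[1,2m)$ found in the proof of Theorem 1. It can violate Definition 2 only if it equals 1 or has $\nu=3/2$. Each case confines $(d,b)$ to a line. This proves (i).

For (ii), apply the proof of Theorem 1(b) on a short interval around $\lambda_*$.

For (iii), choose $\bar s(0)$ close to the end of the orbit (19) and apply Lemma 4. The last point of the resulting orbit has $\theta>0$, hence so do all its points, by (13). The duration of revolution $j$ is $O(\sqrt{\theta_j})$, which is summable. The contact force stays close to $\kappa(\lambda_*)e+\mathbf k$. As in the proof of Lemma 2, this is a spontaneous rolling motion. ∎

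**Example 2 – an eccentric cylinder.** Take the cylinder of Example 1 with $h=1$, and displace its center of mass sideways while keeping $S=b=0$. The relevant root of $q$ is $\lambda_*\approx2.630$, where $\nu\approx1.039$ and $\kappa\approx-0.031$. This imperfection is regular for every $\mu\ge0.04$. If the offset points across the slope, the tilt initially grows by a factor of about $\exp(5.8\,|d|\tan\alpha)$ per revolution, to leading order. It peaks at about $0.95\,|d|\tan\alpha$, while the body turns through nearly 180°.

### 5.3 Point feet and inelastic impacts

Rolling conserves energy, so one may ask whether the instability survives the losses in the contact model of [19]. We keep the mass distribution and let the body touch the plane only through $n$ feet $\mathbf r_j=\mathbf r(\varphi_j)$, where $\varphi_j=2\pi j/n$. Impacts are inelastic: a foot that receives an impulse has zero normal velocity afterwards. Impulses obey Coulomb's law with respect to the post-impact slip.

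**Theorem 3.** *Let the body be tall, and let*

$$\mu>\mu_2=\max\left\{\frac hm,\ h+\frac{(m+1)(2A-1)}{h}\right\}.$$

*There is a constant $K=K(A,C,h,\mu)$ with the following property. If $\gamma$ and $\delta$ satisfy the conditions of Theorem 1 with this $K$, and $n>K/\eta$, then the body on $n$ feet has a spontaneous motion. It consists of pivoting on one sticking foot at a time, with a sticking inelastic impact at each change of foot.*

For a fixed body and orientation as in case (b), the unstable slopes thus include a range $K'/n<\tan\alpha<1/K'$, with $K'$ independent of $n$. For the cylinder with $h=1$, the friction bound is $\mu_2=103/72$. The proof treats stepping as an approximation of rolling, in the spirit of [15].

**Proof.** By (1), the chord $\Delta\mathbf r=\mathbf r_{j+1}-\mathbf r_j$ is a positive multiple of $Je(\varphi_j^*)$ for some $\varphi_j^*\in(\varphi_j,\varphi_{j+1})$. Foot $j$ is the lowest foot when $\varphi_{j-1}^*<\varphi<\varphi_j^*$, whatever the tilt. On this interval, pivoting obeys (6) with $\mathbf r=\mathbf r_j$ and $\mathbf r'=0$.

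At $\varphi_j^*$, let foot $j+1$ stick and let foot $j$ receive no impulse. Conservation of angular momentum about the new foot gives

$$I_{\mathbf r_{j+1}}(\mathbf x^+-\mathbf x^-)=\mathbf r_{j+1}\times(\Delta\mathbf r\times\mathbf x^-). \tag{20}$$

The jump is $O(1/n)$, so $\dot\varphi$ remains positive and the old foot lifts off. Since the switching angles are fixed, the Poincaré map is again a smooth local diffeomorphism of the form (13).

Equation (20) is an Euler step for the term of (6) that contains $\mathbf r'$. Over $[\varphi_j,\varphi_{j+1}]$, the increments for stepping and for rolling both equal the integral of the vector field (6) at the frozen initial state, up to $O(n^{-2})$. The same holds for their first derivatives with respect to the state. Hence $R$ and $G$ change by $O(1/n)$ in the $C^1$ norm, and $f$ and $g$ change by $O(1/n)$. As $1/n<\eta/K$, the proof of Theorem 1 again gives a fixed point with $G>1$.

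It remains to check the friction cones. The force (5) is affine in $\mathbf r'$, and the pivoting force $\mathbf F^0$ is its value at $\mathbf r'=0$. The impulse is

$$\sqrt\theta\,\big[\Delta\mathbf r\times\mathbf x^-+\mathbf r_{j+1}\times(\mathbf x^+-\mathbf x^-)\big].$$

By (5) and (20), it has the direction of $\mathbf F-\mathbf F^0$, up to $O(1/n)$. On the precessions (11) we have $I_{\mathbf r}Je=(m+1)Je$, which gives

$$\mathbf F^0=\frac{-he+m\mathbf k}{m+1},\qquad \mathbf F-\mathbf F^0=\frac{\big((m+1)\kappa+h\big)e+\mathbf k}{m+1}. \tag{21}$$

As $\lambda$ runs from 1 to $2m$, the number $(m+1)\kappa+h$ increases from $-h/m$ to the second entry of $\mu_2$. The intervals $\mathcal I$ can thus be chosen so that both vectors in (21) lie strictly inside the cone. The proof of Lemma 2 now applies unchanged. ∎

## 6 Conclusion

We have shown that a slightly unbalanced body with a round base can be Lyapunov unstable on arbitrarily gentle slopes. Its friction is uniform, its equilibrium is unambiguous, and it is far from both sliding and tipping. The instability is a growing wobble that solves the exact rigid-body equations. It needs no impacts, it can produce a large rotation, and it survives when the rim is replaced by many feet.

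The analysis has several limitations. It is perturbative, and the constants $K$ have not been estimated. It does not decide the stability of an exact solid of revolution, or of a body without mirror symmetry whose imperfection exceeds the slope. It proves that growing motions exist, but does not determine which perturbations are attracted to them. Theorem 3 bounds the critical slope from above only, and we have not proved that the order $1/n$ is sharp.

Finally, the tilt in Theorem 2 is only of order $|\gamma||\delta|$. Rolling resistance and contact compliance may therefore impose thresholds on the slope and on the size of the perturbation. A hard eccentric cylinder, for which Example 2 gives quantitative predictions, would be a natural subject for an experiment.

## Appendix – Proofs of technical details

**Proof of Lemma 1.** For small $\delta$, the convex hull of the contact set contains the disc $|p|\le1/3$. Vertical reactions with center of pressure $h\gamma$ therefore balance the weight, and they lie in the friction cones for small $\gamma$.

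Now let $\mathbf a=(\dot v,\dot v_3,\dot u,\dot\sigma)$ be an acceleration at rest that is compatible with distributed forces $\mathrm dN\ge0$ and $\mathrm dT$. The normal acceleration of a contact point $p$ is $\dot v_3-p\cdot\dot u\ge0$, and it vanishes where $\mathrm dN$ acts. In particular, $\dot v_3\ge|\dot u|/3$. The tangential acceleration is $\ell(p)=\dot v-h\dot u+\dot\sigma Jp$, and Coulomb's law gives $\ell\cdot\mathrm dT=-\mu|\ell|\,\mathrm dN$. Multiplying the equations of motion by $\mathbf a$ yields, in the kinetic-energy norm,

$$\|\mathbf a\|^2=\gamma\cdot\dot v-\dot v_3-\mu\int|\ell|\,\mathrm dN.$$

The total normal force is $N=1+\dot v_3\ge1$. If $\bar p$ is the center of pressure, then $\int|\ell|\,\mathrm dN\ge|\ell(\bar p)|$, because $\ell$ is affine. The moment balance gives $N\bar p=h\gamma+O(\|\mathbf a\|)$, so $\gamma\cdot J\bar p=O(|\gamma|\|\mathbf a\|)$. Substituting $\dot v=\ell(\bar p)+h\dot u-\dot\sigma J\bar p$, we obtain

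$$\|\mathbf a\|^2\le(|\gamma|-\mu)|\ell(\bar p)|+\big(h|\gamma|-\tfrac13\big)|\dot u|+O(|\gamma|)\|\mathbf a\|^2.$$

For small $\gamma$ this forces $\mathbf a=0$. ∎

**Proof of Lemma 2.** We use the strong unstable manifold theorem [7, §5]. Let a smooth local diffeomorphism have a fixed point, and let $c>1$ differ from the moduli of its eigenvalues. Let $E$ be the sum of the generalized eigenspaces of modulus greater than $c$. Then there is a $C^1$ manifold through the fixed point, tangent to $E$, whose backward orbits stay near the fixed point and converge to it as $O(c^{-|j|})$.

Apply this to $\mathbf P$, which is defined for both signs of $\theta$, with $1<c<G^2$. By (13), the covector $\mathrm d\theta$ is a left eigenvector with eigenvalue $G^2$. It annihilates all the other generalized eigenspaces, so it cannot vanish on $E$. The manifold therefore contains points with $\theta>0$ arbitrarily close to the fixed point.

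Along the backward orbit of such a point, $\theta_j$ is positive and $\theta_{j+1}/\theta_j$ is close to $G^2$. The duration of revolution $j$ is comparable with $\sqrt{\theta_j}$. The total duration of all earlier revolutions is thus finite and comparable with $\sqrt{\theta_j}$, which gives the stated rates. The tilt, the yaw and the velocities tend to zero. The center of mass has a limit, which a translation along the slope places at its equilibrium position. By continuity, $\mathbf F$ stays strictly inside the friction cone. ∎

**Proof of Lemma 3.**

*Step 1: symmetric cases.* We use the standard construction of symmetric periodic orbits of reversible systems [5]. Suppose that the body is symmetric about the plane $\varphi=\varphi_0$ and that $\gamma$ lies in this plane. Reflection combined with time reversal shows that (6), at $\theta=0$, is invariant under

$$(\varphi,x_1,x_2,x_3)\mapsto(2\varphi_0-\varphi,-x_1,x_2,x_3).$$

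A solution with $x_1=0$ at both $\varphi_0$ and $\varphi_0+\pi$ is therefore $2\pi$-periodic. It has $G=1$, since $x_1/x_2$ is odd about $\varphi_0$.

Regard $x_1(\varphi_0+\pi)$ as a function of the initial state in the plane $x_1(\varphi_0)=0$. For $\gamma=\delta=0$ it vanishes on the curve (11). By (10), its derivative across this curve is a nonzero multiple of $\sin\pi\nu$. The implicit function theorem, applied on a slightly larger interval, gives a nearby curve of periodic solutions whose values of $\lambda$ at $\varphi=0$ cover $\mathcal I$. The uniqueness of $Z$ implies $f=g=0$.

Consequently, $f$ and $g$ vanish when $\delta=0$. They also vanish when the body is mirror-symmetric and $\gamma_\perp=0$.

*Step 2: passage to $y$ and $Q$.* Follow the ZOD through one revolution, starting with $\theta=\lambda/m$ and reduced state $(\lambda,Z)$. It ends with tilt $\theta\exp(2g)$ and reduced state $(\lambda+f,Z)$.

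On (11), direct substitution gives $y=w_0(\lambda-1)/h$ and $Q=q(\lambda)/(2m)$. For a precession of arbitrary tilt, these values are multiplied by $(m\theta/\lambda)^{1/2}$ and $m\theta/\lambda$, respectively. The increments over the revolution therefore satisfy

$$\begin{pmatrix}\Delta y\\ \Delta Q\end{pmatrix}=\left[\begin{pmatrix}w_0/h&w_0(\lambda-1)/h\\ q'/(2m)&q/m\end{pmatrix}+O(|\gamma|+|\delta|)\right]\begin{pmatrix}f\\ g-f/(2\lambda)\end{pmatrix}. \tag{22}$$

The leading matrix has determinant $w_0(\lambda+2)/(mh)\ne0$.

Every term on the right-hand sides of (9) contains a factor $\gamma$, $b$ or $S$. Evaluated on (11), these terms are harmonics of order one or two in $\varphi$, with zero mean. Hence $\Delta y$, $\Delta Q$, $f$ and $g$ have no terms linear in $(\gamma,\delta)$.

It follows that the first variations of $(\theta,u_1,u_2,\sigma)$ are $2\pi$-periodic in $\varphi$. They solve linear equations with constant coefficients and free frequencies $0$ and $\nu\notin\mathbb Z$. Each variation thus consists of a constant and the harmonics present in its forcing. The forcing has order one for $\gamma$, $b$ and $d$, order two for $S$, and order at least two for the rest of $H-1$.

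The terms of $\Delta y$ and $\Delta Q$ that are bilinear in $(\gamma,\delta)$ have two sources, which we compute in turn.

*Step 3: the terms containing $\Xi$.* These are evaluated on the solution with $\delta=0$, to first order in $\gamma$. This solution is periodic by Step 1, and it has $p=e$, $w=w_0$ and $\dot\sigma=-\gamma\cdot Je/w_0^2$. The term with $S$ integrates to zero, being a second harmonic multiplied by harmonics of order at most one. Further, $\oint\dot u\,\mathrm dt=0$ and $\oint\dot\sigma\,b\cdot e\,\mathrm dt=-\pi B/w_0^2$. The contribution to $\Delta y$ is therefore $\pi hB/(Aw_0^3)$.

For $\Delta Q$, integrate by parts and use $h\sigma-mu_2=-1$ from (11). The bilinear term is

$$\frac1A\oint\dot\sigma\,(h\sigma-mu_2)\,b\cdot e\,\mathrm dt=\frac{\pi B}{Aw_0^2}. \tag{23}$$

*Step 4: the term $-\gamma\cdot J\oint(p/w)\,\mathrm dt$.* The integral is needed at $\gamma=0$, to first order in $\delta$. Only first harmonics contribute, so we may take $S=0$ and $p=e+d$. Put $a=d\cdot e$ and $\beta=b\cdot e$. Let $\tilde\theta$, $\tilde\sigma$ and $\tilde\tau$ be the first harmonics of the variations of $\theta$, $\sigma$ and $\mathrm dt/\mathrm d\varphi$. The variation of the height $\theta H$ is $\xi=\tilde\theta+\lambda a/m$.

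Since $\dot u=-(\lambda/m)e$ on (11), the first identity in (9) gives

$$w_0^2\tilde\sigma=-\sigma a-\lambda\beta/A.$$

To first order, $u_1=\tilde\theta'$, $u_2=\lambda/m+\tilde\theta-\lambda\tilde\tau/m$ and $v_3=\xi'$. Hence $\Pi=\Pi_1'e+(1+\Pi_2)Je$, where

$$\Pi_1=m\tilde\theta+h\sigma a-\sigma\beta,\qquad \Pi_2=m\tilde\theta-\lambda\tilde\tau-h\tilde\sigma-h\sigma a+\sigma\beta.$$

Equation (8) becomes

$$(\Pi_1''-\Pi_2)e+(\Pi_1+\Pi_2)'Je=-(\tilde\tau+\xi''+a)e-a'Je.$$

Two differentiations change the sign of a first harmonic. Thus $\Pi_1+\Pi_2=-a$ and $\tilde\tau=\xi-2a$. Substituting the expressions for $\Pi_1$ and $\Pi_2$ gives $(2m-\lambda)\xi=h\tilde\sigma-a$. Since the variation of $w$ is $a/w_0$, we obtain

$$\oint\frac pw\,\mathrm dt=\frac1{w_0}\int_0^{2\pi}\Big(\xi-\frac{a}{w_0^2}\Big)e\,\mathrm d\varphi=-\frac{\pi\,[\,m(2A+C)d+h\lambda b\,]}{Aw_0^3(2m-\lambda)}.$$

Adding the contribution from Step 3, the bilinear term of $\Delta y$ is

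$$\frac{\pi mD}{Aw_0^3(2m-\lambda)}. \tag{24}$$

*Step 5: conclusion.* Solving (22) with (23) and (24) gives (15), and shows that $(B,D)\mapsto(f_0,g_0)$ is invertible. The functions $f$ and $g$ are smooth, vanish for $\delta=0$, and have no linear terms. Taylor's formula gives the first bound in (16). For mirror-symmetric bodies they also vanish for $\gamma_\perp=0$. They can then be written as integrals of their mixed derivatives with respect to $\gamma_\perp$ and $\delta$, which gives the second bound. ∎

**Proof of Lemma 4.** Below, $o(\cdot)$ refers to the limit $|\gamma|,|\delta|\to0$. The variable $s$ ranges over a compact neighborhood of the orbit (19), and estimates of functions of $s$ hold together with their derivatives. A superscript $+$ denotes the image under $\mathbf P$.

*Step 1: a normal form.* Solving $R_z=z$ with $\theta$ as an additional parameter extends $Z$, $f$ and $g$ smoothly to small $\theta$. For $\Gamma=\delta=0$, Step 1 of the preceding proof applies to the exact equations, so $f=g=0$ there. The extension therefore changes $f$ and $g$ by $O(|\theta|(|\Gamma|+|\delta|))=o(\varepsilon)$. Also, $Z=o(1)$.

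By Lemma 3, on the surface $z=Z(s)$ the map displaces $s$ by

$$U(s)=\varepsilon Y(s)+o(\varepsilon).$$

Since $\lambda_*$ is a simple root, $U$ vanishes at a point $s_\infty=(0,\vartheta_0,\lambda_*+o(1))$. This is the required fixed point.

With $\zeta=z-Z(s)$, Taylor's formula gives $s^+=s+U+O(\zeta)$ and

$$\zeta^+=Z(s)-Z(s+U)+\big[M(s)+O(|U|+|\zeta|)\big]\zeta,\qquad M=\partial_zR_z-\partial_sZ\,\partial_zs^+.$$

The matrix $M$ is smooth in $(\theta,\Gamma,\lambda,\delta)$. If $\theta=0$ and either $\Gamma$ or $\delta$ vanishes, the curve $z=Z$ consists of fixed points, so $\det M=\det\partial_{\mathbf x}R$. This determinant equals 1 by Liouville's formula, because the divergence is odd along a symmetric solution. Hence $\det M=1+O(\varepsilon)$ in general. The eigenvalues of $M$ are close to $\exp(\pm2\pi i\nu)$, and they are not real since $2\nu\notin\mathbb Z$.

Now subtract from $\zeta$ the vector

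$$c(s)=(1-M)^{-1}\big(Z(s)-Z(s+U)\big)=o(1)U.$$

Express the result, again called $\zeta$, in a smooth $s$-dependent basis in which $M$ is a multiple $\hat M$ of a rotation. Since the derivative of $c$ is $o(\varepsilon)$, we have $c(s^+)-c(s)=o(\varepsilon)(|U|+|\zeta|)$. The map becomes

$$s^+=s+(1+o(1))U+O(\zeta),\qquad \zeta^+=\big[\hat M(s)+O(|U|+|\zeta|)+o(\varepsilon)\big]\zeta+o(\varepsilon)U, \tag{25}$$

where all coefficients are continuous matrix functions.

*Step 2: construction of the orbit.* Write $\det M(s_\infty)=\exp(2\varepsilon\chi)$, so that $\chi$ is bounded. The eigenvalues of $\partial_sY$ at $\bar s(-\infty)$ are $0$, $\rho_0$ and $f_1'(\lambda_*)\sin\vartheta_0$. Choose $\rho\in\{\rho_0/4,\rho_0/2,3\rho_0/4\}$ at distance at least $\rho_0/10$ from these eigenvalues and from $\chi$.

For sequences indexed by $j\le0$, use the norm $\|\xi\|=\sup_j|\xi_j|\exp(-\rho\varepsilon j)$. We seek an orbit with

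$$s_j=\bar s(\varepsilon j)+s_\infty-\bar s(-\infty)+\xi_j,\qquad\|\xi\|\le r,\qquad\|\zeta\|\le r^2\varepsilon, \tag{26}$$

where $r$ is small and fixed. For such sequences, $|s_j-s_\infty|=O(\exp(\rho\varepsilon j))$. Since $U(s_\infty)=0$,

$$U(s_j)=\varepsilon Y\big(\bar s(\varepsilon j)+\xi_j\big)+o(\varepsilon)\exp(\rho\varepsilon j).$$

Equations (25) therefore take the form

$$\xi_{j+1}=\big[1+\varepsilon\,\partial_sY(\bar s(\varepsilon j))\big]\xi_j+a_j,\qquad\zeta_{j+1}=M_j\zeta_j+b_j, \tag{27}$$

with $\|a\|=\varepsilon(O(r^2)+o(1))$ and $\|b\|=o(\varepsilon^2)$. Each $M_j$ is $\exp(\varepsilon\chi)$ times a rotation, up to an error $O(\varepsilon\exp(\rho\varepsilon j))+o(\varepsilon)$. Because $\sum_j\varepsilon\exp(\rho\varepsilon j)$ is bounded, a product of $l$ consecutive matrices $M_j$ has norm $O(\exp((\chi+o(1))\varepsilon l))$. Its inverse satisfies the same bound with $-\chi$.

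For given $a_j$, $b_j$ and $M_j$, both equations in (27) have solution operators of norm $O(1/\varepsilon)$. For the second, sum the variation-of-constants formula from $-\infty$ if $\chi<\rho$, and backwards from $0$ if $\chi>\rho$. For the first, the coefficient $\partial_sY$ is arbitrarily close to its limit when $\varepsilon j\le-t_1$ and $t_1$ is large. On this range, apply the same rule to the spectral subspaces of the limit and absorb the difference by a Neumann series. Then continue forward over the bounded range $-t_1\le\varepsilon j\le0$.

Given sequences satisfying (26), evaluate $a_j$, $b_j$ and $M_j$ on them and solve (27) in this way. The new sequences have $\|\xi\|=O(r^2)+o(1)$ and $\|\zeta\|=o(\varepsilon)$. They satisfy (26) again if first $r$, and then $|\gamma|$ and $|\delta|$, are small.

The set (26) is convex and compact in the product topology, and the resulting map is continuous by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point, which is an orbit of $\mathbf P$. Since $r$ can be taken arbitrarily small, the lemma follows. ∎
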